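# Effects of multiplicative noise at the critical point of finite $N$-unit Langevin ensembles: Jump-process limit and loss of synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ globally coupled scalar units with positive states and drift $ax-bx^{p+1}$ ($b>0$, $p\ge1$). They are driven by independent linear multiplicative noises of strength $\alpha$, without additive noise. The coupling has strength $J$ and is either diffusive or of a saturating sigmoid type that vanishes at the origin. For every $s=2J/\alpha^2>0$, we prove that the global variable obeys a closed equation in the critical window as $N\to\infty$. For $s\ge1$ this is a Langevin equation. For $s<1$ it is driven by a pure-jump Lévy process whose law depends on the whole nonlinearity of one unit, and the critical point is shifted by an explicit multiple of $N^{-s}$, contrary to the earlier prediction $N^{-2s/(1+s)}$. Above threshold in the window, we prove convergence of the stationary state and obtain the finite-size scaling function of the order parameter. The stationary synchronization ratio has a positive limit there if and only if $\alpha^2<2J$.

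## 1. INTRODUCTION

Coupled units with linear multiplicative noise are used to model neurons, populations in fluctuating environments and wealth. The basic example consists of $N$ globally coupled units with drift $ax-bx^{p+1}$, coupling $J$ and noise strength $\alpha$. It passes from a quiescent to an active state as $a$ increases. With $s=2J/\alpha^2$, earlier work gives the following picture.

(1) For $N=\infty$ the order-parameter exponent is $1/\min(s,p)$ [1,2]. At strong noise the mean follows a deterministic growth law with non-analytic saturation [3]. The normalized units have a Pareto tail of exponent $1+s$ [4], so their variance is infinite for $s\le1$.

(2) Each finite ensemble has a sharp threshold $a_c(N)$, determined by a Lyapunov exponent [5,6].

(3) Muñoz, Colaiori and Castellano [2] proposed that the global variable obeys a one-unit Langevin equation with an effective noise strength $\alpha(N)$. They argued that $\alpha(N)^2\sim N^{-1}$ for $s>1$. For $s<1$ they left the nature of the noise open and estimated $\alpha(N)^2\sim N^{-2s/(1+s)}$.

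(4) Hasegawa [7,8] objected, on the basis of moment equations, to the replacement $\alpha\to\alpha/\sqrt N$, and suggested that the effective noise may be non-Gaussian. He also studied how multiplicative noise affects the synchronization ratio under diffusive and sigmoid couplings [8].

(5) Senf, Altrock and Behn [9] derived the effective equation in the limit $J\to\infty$.

To our knowledge, neither the effective equation nor the stationary state near threshold has been determined at finite coupling. The purpose of this paper is to determine both, for every $s>0$ and both kinds of coupling, and to deduce the synchronization ratio. The corresponding critical limit theorem for additive noise is due to Dawson [10].

Our main tool is an exact identity for a product of one-unit functions, Eq. (25). The product serves as a perturbed test function in the sense of averaging theory [11]. Describing a unit by its total output in isolation is reminiscent of the virgin island model [12]. Domination of finite-size effects by rare excursions of one individual is familiar from noisy fronts [13]. The process we obtain for $s<1$ belongs to the class of nonlinear continuous-state branching processes [14].

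Section 2 gives the model and the results, and Sec. 3 the proofs. Section 4 contains the conclusion and discussion. Two standard arguments are placed in the appendices.

## 2. Noisy Langevin ensembles

### 2.1 Adopted model

We consider the Stratonovich equations

$$\frac{dx_i}{dt}=ax_i-bx_i^{p+1}+\alpha x_i\eta_i(t)+I_i^{(c)},\qquad x_i(0)>0\quad(i=1,\dots,N),\tag{1}$$

with $b>0$, $p\ge1$ and independent unit white noises $\eta_i$. A bar denotes the average over units, $\overline\phi=N^{-1}\sum_i\phi(x_i)$. The global variable is $X=\overline x$, and $M=NX$. The coupling is

$$I_i^{(c)}=J(X-x_i)\quad\text{(diffusive)}\qquad\text{or}\qquad I_i^{(c)}=J\,\overline H\quad\text{(sigmoid)},\tag{2}$$

with $J>0$. We assume that $H\in C^2[0,\infty)$ is nondecreasing, that $0\le H(x)\le x$, and that $(x-H(x))/x^{p+1}$ has a finite limit at $0$. An example is $H=\tanh$ with $p\le2$.

Measure time in units of $2/\alpha^2$, rename $2b/\alpha^2$ as $b$, and put

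$$s=\frac{2J}{\alpha^2},\qquad \varepsilon=1+\frac{2a}{\alpha^2}\ \ \text{(diffusive)},\qquad \varepsilon=1+\frac{2(a+J)}{\alpha^2}\ \ \text{(sigmoid)}.\tag{3}$$

Both models take the Itô form

$$dx_i=[f(x_i)+\varepsilon x_i+\overline h\,]\,dt+\sqrt2\,x_i\,dW_i,\qquad f(x)=-sx-bx^{p+1},\tag{4}$$

with $h(x)=sx$ or $h=sH$. The function $\Phi=-f-h$ satisfies

$$bx^{p+1}\le\Phi(x)\le Cx^{p+1},\qquad \Phi(x)\sim b_*x^{p+1}\quad(x\to0)\tag{5}$$

for some $b_*\ge b$. We keep $s,b,p,h$ fixed as $N\to\infty$. The case $b=0$, $h(x)=sx$ is called the *linear ensemble*.

Let $\xi$ have density $s^{1+s}z^{-2-s}e^{-s/z}/\Gamma(1+s)$ on $(0,\infty)$. Then

$$E\xi^j=s^j\,\Gamma(1+s-j)/\Gamma(1+s)\quad(j<1+s),\qquad E\xi=1.\tag{6}$$

Put $\sigma=\min(s,1)$, $q=\min(s,p)$ and

$$\kappa(x)=\begin{cases}x^\sigma,&s\ne1,\\ x\log(e+1/x),&s=1,\end{cases}\qquad \omega(x)=\begin{cases}x^q,&s\ne p,\\ x^q\log(e+1/x),&s=p.\end{cases}\tag{7}$$

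The width $\varepsilon_N$ of the critical window and the scale $m_N$ of $X$ are defined by

$$\varepsilon_N=\kappa(1/N)=\omega(m_N).\tag{8}$$

For $s<1$ this gives $\varepsilon_N=N^{-s}$ and $m_N=1/N$. For $s>1$ with $s\ne p$, it gives $\varepsilon_N=1/N$ and $m_N=N^{-1/q}$.

### 2.2 $N$ dependence of the effective noise strength

In the original time unit, the noise acting on $\log X$ has variance $\alpha^2Y$ per unit time, where $Y=\sum_ix_i^2/M^2$. Near the quiescent state the shares $y_i=x_i/M$ evolve as in the linear ensemble. There they form an autonomous diffusion, independent of $\varepsilon$, with a unique invariant law $\hat\pi_N$ [5]. We define

$$\varepsilon_c(N)=\int Y\,d\hat\pi_N,\qquad \alpha(N)^2=\alpha^2\varepsilon_c(N).\tag{9}$$

**Theorem 1.** *If $\varepsilon<\varepsilon_c(N)$, then $X(t)\to0$ almost surely. If $\varepsilon>\varepsilon_c(N)$, then Eq. (4) has a unique stationary law $\pi_N$ on $(0,\infty)^N$, and all its positive moments are finite. Moreover,*

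$$\lim_{N\to\infty}\frac{\varepsilon_c(N)}{\varepsilon_N}=\theta_c:=\begin{cases}s^{1+2s}\,\Gamma(1-s)/\Gamma(1+s),&s<1,\\ 1,&s=1,\\ s/(s-1),&s>1.\end{cases}\tag{10}$$

### 2.3 Equation of motion for the global variable

Consider one unit without input, and its total output:

$$dz=f(z)\,dt+\sqrt2\,z\,dW,\quad z(0)=x,\qquad T_x=\int_0^\infty h(z(t))\,dt.\tag{11}$$

We also need

$$g(x)=x^{-s}e^{-bx^p/p},\qquad \chi(x)=\frac1{g(x)}\int_x^\infty g(y)\frac{\Phi(y)}{y^2}\,dy.\tag{12}$$

By Eq. (5), $\chi(x)\sim c_\chi\omega(x)$ as $x\to0$. The constant $c_\chi$ equals $\int_0^\infty g\Phi y^{-2}dy$ for $s<p$, $b_*$ for $s=p$, and $b_*/(s-p)$ for $s>p$. Put

$$B=s\,c_\chi\,E\xi^q.\tag{13}$$

**Theorem 2.** *Let $\varepsilon/\varepsilon_N\to\theta\in\mathbb R$. Take deterministic initial states with $X(0)/m_N\to m_0>0$ and $\max_ix_i(0)=O(m_N)$. Then $X(t/\varepsilon_N)/m_N$ converges, in finite-dimensional distributions, to the following positive Markov process $m_t$.*

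*(i) For $s<1$, the limit*

$$\psi(\lambda)=\frac{(1+s)s^{1+s}}{\Gamma(1+s)}\lim_{x\to0}\frac{Ee^{-\lambda T_x}-1+\lambda x}{x^{1+s}}\tag{14}$$

*exists. It defines a Lévy process $Z$ through $Ee^{-\lambda Z(u)}=e^{u\psi(\lambda)}$. This process has only positive jumps, no Gaussian part, mean $-Bu$ and finite variance. The process $m_t$ is the solution of*

$$m_t=m_0+\theta\int_0^tm_u\,du+Z\Big(\int_0^tm_u^{1+s}\,du\Big).\tag{15}$$

*(ii) For $s\ge1$, $m_t$ is the solution of the Itô equation*

$$dm=(\theta m-Bm^{1+q})\,dt+\sqrt{2\theta_c}\;m\,dW.\tag{16}$$

For logistic units ($p=1$) with diffusive coupling and $s<1$, the exponent is explicit:

$$\psi(\lambda)=\frac{s^s\,\Gamma(1-s)\,b^{1+s}}{\Gamma(1+s)^2}\;\frac{\Gamma(1+s+s\lambda/b)}{\Gamma(s\lambda/b)}.\tag{17}$$

### 2.4 Stationary state and synchronization ratio

We write $\langle\cdot\rangle$ for expectation under $\pi_N$.

**Theorem 3.** *Let $\varepsilon/\varepsilon_N\to\theta>\theta_c$. The process of Theorem 2 has a unique invariant law $\pi_\theta$ on $(0,\infty)$, and the law of $X/m_N$ under $\pi_N$ converges to $\pi_\theta$. With $\mathcal M_j(\theta)=\int m^jd\pi_\theta$, we have $\langle X\rangle/m_N\to\mathcal M_1(\theta)$. For $s\ge1$,*

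$$\pi_\theta(dm)\propto m^{\theta/\theta_c-2}\exp\Big(-\frac{Bm^q}{q\theta_c}\Big)dm.\tag{18}$$

*For every $s>0$,*

$$\mathcal M_1(\theta)\asymp\theta-\theta_c\quad(\theta\downarrow\theta_c),\qquad \mathcal M_1(\theta)\sim(\theta/B)^{1/q}\quad(\theta\to\infty).\tag{19}$$

The synchronization ratio of Ref. [8] is

$$S_N=\frac{N\rho/\gamma-1}{N-1},\qquad \rho=\langle X^2\rangle-\langle X\rangle^2,\qquad \gamma=\langle\overline{x^2}\rangle-\langle X\rangle^2.\tag{20}$$

It equals $0$ for independent units and $1$ for completely synchronous ones.

**Theorem 4.** *Let $\varepsilon/\varepsilon_N\to\theta>\theta_c$. If $s\le1$, then $S_N\to0$. If $s>1$, then*

$$S_N\to\frac{\mathcal M_2-\mathcal M_1^2}{\frac{s}{s-1}\mathcal M_2-\mathcal M_1^2}>0,\tag{21}$$

*and this limit tends to $1-\alpha^2/(2J)$ as $\theta\downarrow\theta_c$.*

## 3. PROOFS OF THE RESULTS

Constants $c,C$ are positive and do not depend on $N$ or on the configuration. Let $L$ be the generator of Eq. (4), with $|\varepsilon|\le1$. Itô's formula gives

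$$dX=(\varepsilon X-\overline\Phi)\,dt+\frac{\sqrt2}{N}\sum_ix_i\,dW_i,\tag{22}$$

$$L\overline{x^j}=j\big[(j-1-s+\varepsilon)\overline{x^j}-b\,\overline{x^{j+p}}+\overline h\;\overline{x^{j-1}}\big].\tag{23}$$

Both $\kappa$ and $\omega$ are increasing, and $\kappa$ is concave. For $z>0$,

$$\frac{\kappa(zx)}{\kappa(x)}\le1+z,\qquad \frac{z^q}{1+\log_+z}\le\frac{\omega(zx)}{\omega(x)}\le1+z^q.\tag{24}$$

As $x\to0$, the two ratios tend to $z^\sigma$ and $z^q$, locally uniformly in $z\ge0$.

Since $g'=gf/x^2$, we have $1-\chi=g^{-1}\int_x^\infty ghy^{-2}dy$. Hence $0<\chi\le1$ and $\chi(\infty)=1$, so that $\chi(x)\asymp\omega(x\wedge1)$.

### 3.1 The product identity

Put $G(u,t)=\exp[\sqrt2(W(t)-W(u))-(1+s)(t-u)]$. Dufresne's identity [15] states that $s\int_0^\infty G(0,t)\,dt$ has the law of $\xi$. For $\lambda>0$ define

$$u_\lambda(x)=Ee^{-\lambda T_x},\qquad w_\lambda=-u_\lambda'/u_\lambda,\qquad v_\lambda=\lambda-w_\lambda,\qquad e_\lambda=\prod_iu_\lambda(x_i).$$

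By the Feynman–Kac formula, $x^2u_\lambda''+fu_\lambda'=\lambda hu_\lambda$. Since $\sum_ih(x_i)=N\overline h$, we obtain

$$Le_\lambda=e_\lambda\Big[\,\overline h\sum_iv_\lambda(x_i)-\varepsilon\sum_ix_iw_\lambda(x_i)\Big].\tag{25}$$

In the linear ensemble, $u_\lambda(x)=U(\lambda x)$ and $v_\lambda(x)=\lambda V(\lambda x)$, where $U(x)=Ee^{-x\xi}$ and $V=1+U'/U$. We have $U+U'=E[(\xi-1)(1-e^{-x\xi})]$, so $0\le V<1$. The density of $\xi$ gives

$$V(x)\sim c_V\kappa(x)\quad(x\to0),\qquad V\le C\kappa.\tag{26}$$

Here $c_V$ equals $s^s\Gamma(1-s)/\Gamma(1+s)$ for $s<1$, $1$ for $s=1$, and $1/(s-1)$ for $s>1$. In all three cases, $s\,c_V\,\Gamma(1+\sigma)E\xi^\sigma=\theta_c$.

**Lemma 1.** *We have $0\le w_\lambda\le\lambda$ and*

$$v_\lambda(x)=\lambda\chi(x)+\frac1{g(x)}\int_x^\infty g\,w_\lambda^2\,dy.\tag{27}$$

*Let $d_\lambda(x)=v_\lambda(x)-\lambda V(\lambda x)$ and $\tilde g(x)=g(x)u_\lambda(x)U(\lambda x)$. Then*

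$$d_\lambda(x)=\frac{\lambda}{\tilde g(x)}\int_x^\infty\tilde g(y)\,\frac{\Phi(y)-by^{p+1}V(\lambda y)}{y^2}\,dy,\qquad 0\le d_\lambda\le\lambda\chi.\tag{28}$$

*With $M_1=\sum_i(x_i\wedge1)$,*

$$e^{-\lambda M}\le e_\lambda\le C(1+\lambda M_1)^{-3}.\tag{29}$$

*Proof.* The solution of Eq. (11) is

$$z(t)=xG(0,t)\Big[1+pb\,x^p\int_0^tG(0,u)^pdu\Big]^{-1/p}.$$

It increases with $x$, so $u_\lambda$ is nonincreasing. It also gives $u_\lambda(x)\ge U(\lambda x)\ge e^{-\lambda x}$.

Restrict $T_x$ to times $t\le1$ and use $h(z)\ge c(z\wedge1)$. This gives $T_x\ge(x\wedge1)\zeta$ for a variable $\zeta$ with finite negative moments of all orders. For independent copies $\zeta_i$, convexity yields

$$e_\lambda\le E\exp\Big[-\lambda\sum_i(x_i\wedge1)\zeta_i\Big]\le Ee^{-\lambda M_1\zeta}.$$

This proves Eq. (29).

Next, $(gu_\lambda')'=\lambda ghu_\lambda/x^2$. Thus $gu_\lambda'$ increases to a limit at infinity. The limit is zero, because $u_\lambda$ is bounded and $1/g\to\infty$. Integrating and using the monotonicity of $u_\lambda$, we get $0\le w_\lambda\le\lambda(1-\chi)$.

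The equation for $u_\lambda$ is equivalent to

$$x^2v_\lambda'+fv_\lambda=-\lambda\Phi-x^2w_\lambda^2.$$

Since $gv_\lambda\to0$ at infinity, this gives Eq. (27). Subtract the same equation for the linear ensemble. With $w_\lambda^0=\lambda-\lambda V(\lambda x)$, the result is

$$x^2d_\lambda'+[f-x^2(w_\lambda+w_\lambda^0)]\,d_\lambda=-\lambda[\Phi-bx^{p+1}V(\lambda x)].$$

Its integrating factor is $\tilde g$, which gives the formula in Eq. (28). The bounds follow because the last bracket lies in $[0,\Phi]$ and $\tilde g/g$ is nonincreasing. ∎

In particular, for all $\lambda,x>0$,

$$0\le v_\lambda(x)/\lambda\le C\kappa(\lambda(x\wedge1))+C\omega(x\wedge1).\tag{30}$$

**The exponent $\psi$.** Let $s<1$. By Eq. (27), $v_\lambda(x)\sim\Psi(\lambda)x^s$ as $x\to0$, where

$$\Psi(\lambda)=\lambda c_\chi+\int_0^\infty gw_\lambda^2\,dy.$$

Hence $u_\lambda'=-\lambda+\Psi x^s+o(x^s)$. The limit in Eq. (14) therefore exists, and $\psi=sE[\xi^s]\,\Psi$. Equations (26)–(28) give

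$$B\lambda\le\psi(\lambda)\le B\lambda+C\lambda^2,\qquad 0<\psi(\lambda)-\frac{\theta_c\lambda^{1+s}}{\Gamma(1+s)}\le\min(B\lambda,C\lambda^s).\tag{31}$$

For the last bound we used $\tilde g\,\Phi/y^2\le Cy^{-s}U(\lambda y)$.

The numerator in Eq. (14) is the Laplace exponent of a compound Poisson process with positive jumps and a drift. Since $\psi(0+)=0$, the continuity theorem shows that $\psi$ is the exponent of a Lévy process without negative jumps. Equation (31) gives the other properties stated in Theorem 2(i).

For $p=1$ and $h(x)=sx$, the equation for $u_\lambda$ is Kummer's equation in the variable $bx$, with parameters $(A,-s)$, where $A=s\lambda/b$. Its bounded solution is Tricomi's function, whose expansion gives

$$u_\lambda(x)=1-\lambda x+\frac{\Gamma(-1-s)\Gamma(A+1+s)}{\Gamma(1+s)\Gamma(A)}(bx)^{1+s}+O(x^2).$$

This proves Eq. (17).

### 3.2 Local equilibrium

Let $Q=\overline{x^{p+1}}/X$. Let $D$ be the Wasserstein-1 distance between the empirical law of the $x_i/X$ and the law of $\xi$.

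**Lemma 2.** *(a) From any initial state,*

$$ED(t)\le4e^{-st}+C_t\big(|\varepsilon|+Q(0)+\sqrt{Y(0)}\big)+o_N(1),\tag{32}$$

*where $o_N(1)$ depends only on $N$ and $t$. For the linear ensemble, $Q(0)$ may be omitted.*

*(b) There are $t_0,\delta_0>0$ such that $|\varepsilon|\le\delta_0$ and $Q(0)\le\delta_0$ imply*

$$E\big[X\,\overline{\omega(x\wedge1)}\,\big](t_0)\ge c\,X(0)\,\omega(X(0)).\tag{33}$$

*Proof.* Write $X_0=X(0)$. For $j\ge1$ we have $\overline h\,\overline{x^{j-1}}\le s\overline{x^j}$, so Eq. (23) gives $E\overline{x^j}(t)\le e^{C_jt}\,\overline{x^j}(0)$. By Eq. (22),

$$E|X(t)-X_0|\le Ce^{Ct}X_0\big(|\varepsilon|+Q(0)+\sqrt{tY(0)}\big).$$

Let $G_i$ be $G$ formed with $W_i$. Variation of constants gives

$$x_i(t)=G_i(0,t)x_i(0)+X_0\,\xi_i(t)+r_i(t),$$

where

$$\xi_i(t)=s\int_0^tG_i(u,t)\,du,\qquad r_i(t)=\int_0^tG_i(u,t)\big[\varepsilon x_i-bx_i^{p+1}+\overline h-sX_0\big](u)\,du.$$

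The factor $G_i(u,t)$ is independent of the past at time $u$ and has mean $e^{-s(t-u)}$. Therefore

$$E\,\overline{|r(t)|}\le Ce^{Ct}\,tX_0\big(|\varepsilon|+Q(0)+\sqrt{tY(0)}\big).\tag{34}$$

The $\xi_i(t)$ are independent and identically distributed. By time reversal, their law is within distance $e^{-st}$ of that of $\xi$. The average of the terms $G_i(0,t)x_i(0)$ has mean $e^{-st}X_0$.

The law of large numbers now bounds the mean distance between the empirical law of the $x_i(t)/X_0$ and the law of $\xi$ by half the right side of Eq. (32). Replacing $X_0$ by $X(t)$ at most doubles this distance, because $E\xi=1$. This proves (a).

For (b), note that $Y\le1$ and that $\xi_i(t)/t\to s$ in probability as $t\to0$. By Eq. (34), we can choose $t_0,\delta_0$ so that the expected fraction of units with $x_i(t_0)<st_0X_0/2$ is at most $1/4$. With probability at least $1/2$, at least half of the units then reach this level. Since $X_0^p\le Q(0)\le1$, Eq. (33) follows from Eq. (24). ∎

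From now on, fix $k$ with $\max(1,q)<k<1+q$, and put

$$m=X/m_N,\qquad n_k=\overline{(x/m_N)^k},\qquad \lambda_N=\lambda/(Nm_N).$$

The generators of Eqs. (15) and (16) map $e^{-\lambda m}$ to

$$A_\lambda(m)=e^{-\lambda m}\times\begin{cases}-\theta\lambda m+\psi(\lambda)m^{1+s},&s<1,\\ -\theta\lambda m+B\lambda m^{1+q}+\theta_c\lambda^2m^2,&s\ge1.\end{cases}\tag{35}$$

**Lemma 3.** *Consider a sequence of configurations with $N\to\infty$.*

*(a) Suppose that $X\to0$ and $D\to0$, and let $\lambda$ vary so that $\lambda M\to\mu>0$. Then*

$$\frac{\overline h}X\to s,\qquad e_\lambda\to e^{-\mu},\qquad \sum_ix_iw_\lambda(x_i)\to\mu,\qquad \frac{s\,\overline{V(\lambda x)}}{\varepsilon_N}\to\frac{\theta_c\,\mu^\sigma}{\Gamma(1+\sigma)}.$$

*The same holds for the linear ensemble.*

*(b) Let $\lambda$ be fixed and $\varepsilon/\varepsilon_N\to\theta$. For every configuration,*

$$|Le_{\lambda_N}|\le C_\lambda\,\varepsilon_N\,m\,(1+m+n_k^{q/k}).\tag{36}$$

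*If $n_k$ is bounded, $m\to m_\infty\in[0,\infty)$ and $mD\to0$, then*

$$\overline\omega/\varepsilon_N\to m_\infty^qE\xi^q,\qquad e_{\lambda_N}\to e^{-\lambda m_\infty},\qquad \varepsilon_N^{-1}Le_{\lambda_N}\to A_\lambda(m_\infty).\tag{37}$$

*Proof.* (a) The empirical laws of the $x_i/X$ are uniformly integrable. Hence $\max_ix_i/M\to0$. Also, for each $\delta>0$, the units with $x_i>\delta$ carry a vanishing fraction of $M$. The first three limits follow from $h'(0)=s$, Eq. (30) and $-\log u_\lambda(x)=\int_0^xw_\lambda$.

The numbers $\lambda x_i=\lambda M(x_i/X)/N$ are uniformly small. The last limit therefore follows from Eqs. (24) and (26) and uniform integrability.

(b) Concavity gives $\overline{\kappa(\lambda_Nx)}\le(1+\lambda m)\varepsilon_N$. Equation (24) gives $\overline\omega\le(1+n_k^{q/k})\varepsilon_N$. With Eqs. (25) and (30), these prove Eq. (36).

Under the additional assumptions, the empirical law of the $x_i/m_N$ converges to the law of $m_\infty\xi$, with a bounded moment of order $k>q$. This gives the first limit in Eq. (37). The same argument shows that $\overline{\phi_N}/\varepsilon_N\to c_0m_\infty^qE\xi^q$ whenever $0\le\phi_N\le C\omega$ and $(\phi_N/\omega)(zm_N)\to c_0$ locally uniformly in $z>0$.

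If $m_\infty=0$, the other two limits follow from Eqs. (29) and (36). If $m_\infty>0$, part (a) applies with $\mu=\lambda m_\infty$. It remains to evaluate

$$\overline h\sum_iv_{\lambda_N}(x_i)=(\overline h/X)\,\lambda m\;\overline{v_{\lambda_N}}/\lambda_N.$$

For $s<1$ we have $\lambda_N=\lambda$. Taking $\phi_N=v_\lambda$ shows that this expression, divided by $\varepsilon_N$, tends to $\psi(\lambda)m_\infty^{1+s}$.

For $s\ge1$ write $v_{\lambda_N}/\lambda_N=V(\lambda_Nx)+d_{\lambda_N}/\lambda_N$. By (a), the first term contributes $\theta_c\lambda^2m_\infty^2$. For the second, Eq. (28) gives

$$\frac1{g(x)}\int_x^\infty\frac{g\Phi}{y^2}\,e^{-2\lambda_Ny}\,[1-V(\lambda_Ny)]\,dy\le\frac{d_{\lambda_N}(x)}{\lambda_N}\le\chi(x).$$

If $s<p$, then $\lambda_N\to0$. If $s\ge p$, then $\lambda_N$ is bounded and $\int g\Phi y^{-2}dy$ diverges at $0$. In either case the ratio of the two bounds tends to $1$ for $x=O(m_N)$. Taking $\phi_N=d_{\lambda_N}/\lambda_N$ gives the contribution $B\lambda m_\infty^{1+q}$. ∎

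### 3.3 The critical point: proof of Theorem 1

The statements for fixed $N$ are proved in Appendix A. For the asymptotics, take the linear ensemble with $\varepsilon=0$, $M(0)=1$ and shares of law $\hat\pi_N$. With independent copies $\xi_i$ of $\xi$, put

$$\mathcal H(x)=E_\xi\log\sum_i\xi_ix_i=\int_0^\infty(e^{-\lambda}-e_\lambda)\frac{d\lambda}\lambda.$$

The difference $\mathcal H-\log M$ depends only on the shares, and it lies in $[E\log\xi,0]$ by Jensen's inequality. Stationarity of the shares therefore gives

$$E\mathcal H(x(0))-E\mathcal H(x(t))=-E\log M(t)=t\,\varepsilon_c(N).$$

We can also compute the left side from Eq. (25) and Tonelli's theorem. This yields the exact formula

$$\varepsilon_c(N)=\int d\hat\pi_N(y)\int_0^\infty s\,\overline{V(\mu y)}\;\prod_iU(\mu y_i)\,d\mu.$$

Convexity gives $\prod_iU(\mu y_i)\le U(\mu)$, which decays faster than any power. Also $\overline{V(\mu y)}\le C(1+\mu)\varepsilon_N$. Hence $\int Yd\hat\pi_N\le C\varepsilon_N$.

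By Lemma 2(a) and stationarity, $D\to0$ in probability. Lemma 3(a) and dominated convergence now give Eq. (10). ∎

### 3.4 The dynamics: proof of Theorem 2

Let $\tau$ be the first time at which $X\ge\ell m_N$. Since $e^{-\varepsilon t}X$ is a supermartingale, $P(\tau\le t/\varepsilon_N)\le C_t/\ell$.

Put $\Theta=\overline{x^{p+1}}+C_0\overline{x^k}$. We have $k<1+s$, and $x^{p+1}\le\delta x^{2p+1}+C_\delta x^k$ for each $\delta>0$. For large $C_0$ and $N$, Eq. (23) and Young's inequality therefore give

$$L\Theta\le-c\Theta+C(X^k+X^{p+1}).$$

Stopping $e^{ct}\Theta$ at $\tau$, we obtain $E[\Theta(t);t<\tau]\le C_\ell\,m_N^k$ for all $t$.

Thus, at any deterministic time and on the event that $\tau$ has not occurred, $n_k$ is bounded in mean and $mQ\to0$ in mean. Also $mY\le N^{1/k-1}n_k^{1/k}\to0$.

Fix $t>0$ and apply Lemma 2(a) from the time $t/\varepsilon_N-t_*$, with $t_*$ large. If $m\ge\delta$ at that time, the lemma makes $D$ small at time $t/\varepsilon_N$. If $m<\delta$, the supermartingale bound keeps $m$ small. Hence $mD\to0$ in probability at time $t/\varepsilon_N$.

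Write $m^N_t=X(t/\varepsilon_N)/m_N$. By Lemma 3(b), at time $t/\varepsilon_N$ both

$$e_{\lambda_N}-e^{-\lambda m_t^N}\qquad\text{and}\qquad\varepsilon_N^{-1}Le_{\lambda_N}-A_\lambda(m^N_t)$$

tend to zero in probability. The first also does so at $t=0$, by Eq. (30). Before $\tau$, the second is bounded in $L^{k/q}$, uniformly in $t$, by Eq. (36).

Apply Dynkin's formula to $e_{\lambda_N}$ stopped at $\tau$. Let $N\to\infty$ and then $\ell\to\infty$. Since $A_\lambda$ is bounded, we obtain

$$E\Big[F_N\Big(e^{-\lambda m^N_{t_2}}-e^{-\lambda m^N_{t_1}}-\int_{t_1}^{t_2}A_\lambda(m^N_t)\,dt\Big)\Big]\to0\tag{38}$$

for all $t_1<t_2$ and all variables $|F_N|\le1$ measurable at time $t_1/\varepsilon_N$.

Use Eq. (38) with $\lambda=2$, $F_N=1$, and with $\lambda=1$, $F_N=e^{-m^N_{t_1}}$. This gives

$$\limsup_NE\big(e^{-m^N_{t_2}}-e^{-m^N_{t_1}}\big)^2\le C(t_2-t_1).$$

A diagonal argument over rational times therefore produces subsequences along which all finite-dimensional distributions converge. The same bound lets us replace the integral in Eq. (38) by Riemann sums.

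For every limit process, $e^{-\lambda m_t}-\int_0^tA_\lambda(m_u)du$ is then a martingale for each $\lambda>0$. Such a process has a càdlàg version, which is finite by the bound on $\tau$. Appendix B shows that this martingale problem has only one solution, namely Eq. (15) or (16). ∎

### 3.5 The stationary state: proof of Theorem 3

By Theorem 1, $\pi_N$ exists for large $N$. We must prevent its mass from escaping to $m=\infty$ or to $m=0$.

**Step 1: balance relations.** Apply stationarity to $\log X$, to $X$, to the unit average of $\int_0^x(1-\chi)$, and to $X^2$. For $\log X$, divide Itô's formula by $t$ and use the ergodic theorem. We obtain

$$\langle Y+\overline\Phi/X\rangle=\varepsilon,\qquad \langle\overline\Phi\rangle=\varepsilon\langle X\rangle,\qquad \langle\overline h\,\overline\chi\rangle\le\varepsilon\langle X\rangle,\tag{39}$$

$$\langle X\overline\Phi\rangle=\varepsilon\langle X^2\rangle+N^{-1}\langle\overline{x^2}\rangle.\tag{40}$$

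In particular $\langle Y+bQ\rangle\le\varepsilon$. Lemma 2(a) then gives $\langle D\rangle\to0$.

**Step 2: no mass at infinity.** Since $\overline h\ge sX-\overline\Phi$ and $\chi\le1$, Eq. (39) gives $s\langle X\overline\chi\rangle\le2\varepsilon\langle X\rangle$. By Lemma 2(b) and stationarity, $\langle X\omega(X);Q\le\delta_0\rangle\le C\varepsilon\langle X\rangle$. On the event $Q>\delta_0$ we have $X\omega(X)\le C(X+X^{p+1})\le C\overline\Phi$. Hence

$$\langle X\omega(X)\rangle\le C\varepsilon\langle X\rangle.\tag{41}$$

By Eqs. (8) and (24), $\langle m^j\rangle$ is bounded for $1\le j<1+q$. Equation (23) and Hölder's inequality give, for large $N$,

$$\langle\overline{x^j}\rangle\le C_j\langle X^j\rangle\qquad(1<j<1+s).\tag{42}$$

So $\langle n_k\rangle$ is bounded.

**Step 3: no mass at zero.** Let $\pi$ be a subsequential limit of the law of $m$ on $[0,\infty)$. By Skorokhod representation we may assume that, almost surely, $m$ converges, $D\to0$ and $n_k$ is bounded.

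Fix $\ell\ge1$ and put $\Lambda=\ell/(Nm_N)$. Integrating $\langle Le_\lambda\rangle=0$ against $d\lambda/\lambda$ gives $\varepsilon\langle P\rangle=\langle R\rangle$, where

$$P=\int_\Lambda^\infty e_\lambda\sum_ix_iw_\lambda(x_i)\frac{d\lambda}\lambda,\qquad R=\int_\Lambda^\infty e_\lambda\,\overline h\sum_iv_\lambda(x_i)\frac{d\lambda}\lambda.$$

Substitute $\lambda=\mu/M$, so that the lower limit becomes $\ell m$. Lemma 3(a) and Fatou's lemma give $\liminf\langle P\rangle\ge\int e^{-\ell m}d\pi$.

We first bound $R$ on the event $\mathcal B=\{M_1<M/2\}$. Put $X_1=M_1/N$. By concavity, $\overline{\kappa(\lambda(x\wedge1))}\le(1+\lambda M_1)\varepsilon_N$ and $\overline{\omega(x\wedge1)}\le CX_1^{\sigma/2}$. Equations (29) and (30) give

$$R\le C\frac M{M_1}\Big[\varepsilon_N+\frac{X_1^{\sigma/2}}{(1+X_1/m_N)^2}\Big]\le C\frac M{M_1}\big(\varepsilon_N+m_N^{\sigma/2}\big).$$

On $\mathcal B$, the units with $x_i>1$ carry mass at least $M/2$, and there are at most $M_1$ of them. The Cauchy–Schwarz inequality gives $\sum_ix_i^{p+1}\ge M^2/(4M_1)$, that is, $M/M_1\le4Q$. Since $\langle Q\rangle\le\varepsilon/b$, we conclude that $\langle R;\mathcal B\rangle=o(\varepsilon_N)$.

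Outside $\mathcal B$ we have $e_{\mu/M}\le C(1+\mu)^{-3}$. Equation (28) then gives

$$\frac R{\varepsilon_N}\le\int_{\ell m}^\infty e_{\mu/M}\,\frac{s\,\overline{V(\mu x/M)}}{\varepsilon_N}\,d\mu+\frac{C}{(1+\ell m)^2}\,\frac{\overline\omega}{\varepsilon_N}.$$

The integrand is at most $C(1+\mu)^{-2}$, and $\overline\omega/\varepsilon_N$ is bounded in $L^{k/q}$. We may therefore pass to the limit using Lemma 3:

$$\theta\int e^{-\ell m}d\pi\le\int\Big[\frac{\theta_c}{\Gamma(1+\sigma)}\int_{\ell m}^\infty e^{-\mu}\mu^\sigma d\mu+\frac{Cm^q}{(1+\ell m)^2}\Big]d\pi.$$

The constant $C$ does not depend on $\ell$. Letting $\ell\to\infty$ gives $\theta\,\pi(\{0\})\le\theta_c\,\pi(\{0\})$. Since $\theta>\theta_c$, we have $\pi(\{0\})=0$.

**Step 4: identification.** Start the ensemble from $\pi_N$. Steps 1 and 2 supply the estimates on $n_k$ and $mD$ used in Sec. 3.4, so Eq. (38) holds. Thus $\pi$ is invariant for the limit process.

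By Step 3 and Appendix B, $\pi$ is the unique invariant law $\pi_\theta$ on $(0,\infty)$. Step 2 gives convergence of the mean. For $s\ge1$, Eq. (18) is the stationary density of Eq. (16). With $\nu=\theta/\theta_c-1$, it gives

$$\mathcal M_j=\Big(\frac{q\theta_c}B\Big)^{j/q}\,\frac{\Gamma((\nu+j)/q)}{\Gamma(\nu/q)},\tag{43}$$

from which Eq. (19) follows.

**Step 5: the scaling function for $s<1$.** Invariance gives

$$\theta\int me^{-\lambda m}d\pi_\theta=\frac{\psi(\lambda)}\lambda\int m^{1+s}e^{-\lambda m}d\pi_\theta.\tag{44}$$

Letting $\lambda\to0$ yields $\theta\mathcal M_1=B\mathcal M_{1+s}$. Integrating over $\lambda$ yields

$$\theta-\theta_c=\int\varphi\,d\pi_\theta,\qquad \varphi(m)=m^{1+s}\int_0^\infty\psi(\lambda)e^{-\lambda m}\frac{d\lambda}{\lambda}-\theta_c.$$

By Eq. (31), $\varphi$ is continuous and $0<\varphi(m)\le\min(Bm^s,Cm)$. With Jensen's inequality, these relations give

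$$\Big(\frac{\theta-\theta_c}B\Big)^{1/s}\le\mathcal M_1\le\Big(\frac\theta B\Big)^{1/s},\qquad \theta-\theta_c\le C\mathcal M_1.$$

It remains to bound $\mathcal M_1$ from above for $\theta\le\theta_c+1$. Subtract Eq. (44) from its limit at $\lambda=0$, and use $\psi\le B\lambda+C\lambda^2$. This gives

$$\int(Bm^{1+s}-\theta m)\,\frac{1-e^{-\lambda m}}\lambda\,d\pi_\theta\le C\mathcal M_{1+s}.$$

Let $\lambda\to0$. Fatou's lemma and the bound $\theta m^2\le\frac B2m^{2+s}+Cm$ give $\mathcal M_{2+s}\le C\mathcal M_1$. Therefore

$$\frac{\theta_c}B\mathcal M_1\le\mathcal M_{1+s}\le(\delta^s+C\delta)\mathcal M_1+\delta^{-1-s}\pi_\theta([\delta,1/\delta]).$$

For a small fixed $\delta$, we get $\pi_\theta([\delta,1/\delta])\ge c\mathcal M_1$. Since $\varphi$ is bounded away from zero on this interval, $\theta-\theta_c\ge c\mathcal M_1$. ∎

### 3.6 Synchronization: proof of Theorem 4

Since $0\le\rho\le\gamma$, we have $S_N=\rho/\gamma+O(1/N)$.

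Let $s>1$. We claim that $\langle m^j\rangle$ is bounded for some $j\in(2,1+s)$. For $p>1$ this follows from Step 2. For $p=1$, Eqs. (40) and (42) give $\langle X^3\rangle\le CN^{-1}\langle X^2\rangle$, which suffices because $m_N=1/N$.

By Eq. (42), both $m^2$ and $\overline{(x/m_N)^2}$ are then uniformly integrable. Their means converge to $\mathcal M_2$ and $\mathcal M_2E\xi^2$, respectively. Since $E\xi^2=s/(s-1)$, this proves Eq. (21). By Eq. (43), $\mathcal M_1^2/\mathcal M_2\to0$ as $\theta\downarrow\theta_c$, so the limit tends to $1-1/s$.

For $s\le1$ it suffices to show that $\langle X^2\rangle/\langle\overline{x^2}\rangle\to0$.

If $s=1<p$, then Eq. (41) bounds $\langle m^2\rangle$. On the other hand, $\langle\overline{x^2}\rangle/m_N^2\to\infty$ by Fatou's lemma, because $E\xi^2=\infty$.

In the remaining cases, $X/\omega(X)\to0$ as $X\to0$. Equation (23) gives $\langle\overline{x^{p+2}}\rangle\le C\langle\overline{x^2}\rangle$, and hence $\langle\overline\Phi\rangle\le C\langle\overline{x^2}\rangle$. Equations (39)–(41) now imply

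$$\langle X\omega(X)\rangle\le C\langle\overline{x^2}\rangle,\qquad b\langle X^{p+2}\rangle\le(\varepsilon+N^{-1})\langle\overline{x^2}\rangle.$$

Splitting at $X=\delta$, we obtain

$$\frac{\langle X^2\rangle}{\langle\overline{x^2}\rangle}\le C\sup_{0<x\le\delta}\frac x{\omega(x)}+\frac{\varepsilon+N^{-1}}{b\,\delta^p}.$$

Let $N\to\infty$ and then $\delta\to0$. ∎

## 4. CONCLUSION AND DISCUSSION

The results settle the disagreement between Ref. [2] and Refs. [7,8] near the critical point. For $\alpha^2<2J$, a Langevin equation for $X$ does hold, as proposed in Ref. [2], with

$$\alpha(N)^2\sim\frac{\alpha^2}{N\,[1-\alpha^2/(2J)]}.$$

The noise-induced drift $\alpha^2X/2$ is not reduced with $N$, in agreement with the objection of Refs. [7,8]. As $J\to\infty$, the formula matches Ref. [9]. For $\alpha^2>2J$ the limit has no Gaussian noise at all, which confirms the suggestion of Ref. [7].

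The discrepancy in the exponent has a simple interpretation. For $s<1$, the power $N^{-2s/(1+s)}$ is the *typical* size of $Y$ (see also Ref. [16]). The threshold depends on the *mean* of $Y$. That mean is dominated by the fraction of time, of order $N^{-s}$, during which one unit carries a finite part of the total activity. These excursions become the jumps in Eq. (15).

The exponents fitted to simulations in Ref. [2] are $0.65$ for $s=2/3$ and $0.57$ for $s=1/2$. Theorem 1 gives $2/3$ and $1/2$, while the earlier estimate gives $4/5$ and $2/3$. That work normalizes the coupling by $N-1$, which replaces $s$ by $sN/(N-1)$. The asymptotics for $s<1$ is unchanged, because the estimates used in Sec. 3.3 are locally uniform in $s\in(0,1)$.

For the model of Sec. 2.1, with either coupling, our findings are as follows.

(a) The squared effective noise and the shift of the critical point are of order $N^{-1}$, $N^{-1}\log N$ and $N^{-s}$ for $s>1$, $s=1$ and $s<1$, respectively.

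(b) In the critical window, the global variable converges to a diffusion for $s\ge1$ and to a nonlinear branching process for $s<1$.

(c) Above threshold, the stationary laws converge as well. The scaling function crosses over from a linear onset to the exponent $1/\min(s,p)$.

(d) In these stationary states, the synchronization ratio stays positive as $N\to\infty$ exactly when $\alpha^2<2J$.

The method requires neither weak noise nor a moment closure. It does use global coupling and positive scalar states. Additive noise, local couplings and the recovery variable of the FitzHugh–Nagumo model of Ref. [8] are not covered.

## Appendix A: The threshold at fixed $N$

We follow the usual persistence argument; compare Refs. [5,6].

Drive the linear ensemble with the same noise and initial state as Eq. (4). Its difference from the solution of Eq. (4) solves a cooperative linear system with a nonnegative source, so it is nonnegative. The total mass of the linear ensemble has almost sure growth rate $\varepsilon-\varepsilon_c(N)$. This gives extinction for $\varepsilon<\varepsilon_c(N)$.

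Let $\varepsilon>\varepsilon_c(N)$. In the variables $(M,y)$, the coefficients extend to $M=0$ as locally Lipschitz functions. At $M=0$ they give the share dynamics of the linear ensemble. Since $b>0$, Eq. (23) bounds all positive moments uniformly in time. The time-averaged laws therefore have a limit point $\Pi$, which is invariant and has finite moments.

Since $E\log M(t)$ is bounded above, Eq. (22) gives

$$\int(\varepsilon-Y-\overline\Phi/X)\,d\Pi\le0.$$

If $\Pi$ were carried by $\{M=0\}$, this integral would equal $\varepsilon-\varepsilon_c(N)>0$. Hence the normalized restriction of $\Pi$ to $\{M>0\}$ is a stationary law. From $M>0$ the process enters $(0,\infty)^N$ at once and stays there. It is elliptic on that set, so the stationary law is unique.

## Appendix B: The limiting martingale problem

Let $m_t\ge0$ be càdlàg with $m_0>0$. Suppose that $e^{-\lambda m_t}-\int_0^tA_\lambda(m_u)du$ is a martingale for every $\lambda>0$.

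**Zero is not reached.** Put $\phi_n(m)=\int_1^ne^{-\lambda m}d\lambda/\lambda$. By Eqs. (31) and (35), $\int_1^nA_\lambda(m)\,d\lambda/\lambda\le C$, uniformly in $m$ and $n$. Optional stopping and $n\to\infty$ give

$$P\Big(\inf_{u\le t}m_u<\delta\Big)\le\frac{\phi_\infty(m_0)+Ct}{\phi_\infty(\delta)}.$$

The right side tends to $0$ with $\delta$.

**Uniqueness for $s\ge1$.** Polynomials in $e^{-m}$ are dense in $C^2$ on compact intervals. Thus $m$ solves the usual martingale problem for Eq. (16), whose coefficients are locally Lipschitz.

**Uniqueness for $s<1$.** We use Lamperti's time change [17]. Put

$$\tilde Z_t=m_t-m_0-\theta\int_0^tm_u\,du,\qquad C_t=\int_0^tm_u^{1+s}du.$$

Integration by parts shows that $\exp[-\lambda\tilde Z_t-\psi(\lambda)C_t]$ is a local martingale. Define $Z(C_t)=\tilde Z_t$. If $C_\infty<\infty$, continue $Z$ by an independent Lévy process with exponent $\psi$.

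Then $e^{-\lambda Z(u)-u\psi(\lambda)}$ is a local martingale for each $\lambda$. The supermartingale bound for $2\lambda$ makes it bounded in $L^2$ over bounded stopping times, so it is a martingale. Hence $Z$ is a Lévy process with exponent $\psi$, and Eq. (15) holds.

In the new clock, the process solves

$$y(u)=m_0+Z(u)+\theta\int_0^uy(u')^{-s}du'.$$

This equation has a pathwise unique solution as long as $y$ stays away from $0$. The original time is $\int_0^uy^{-1-s}$. Thus $m$ is determined by $m_0$ and $Z$. Existence was shown in Sec. 3.4, and well-posedness gives the strong Markov property.

**There is at most one invariant law on $(0,\infty)$.** For $s\ge1$ this follows from ellipticity.

For $s<1$, Eq. (31) gives $\psi(\lambda)/\lambda\to\infty$, so $Z(1)$ is unbounded below. The drift $\theta y^{-s}$ is bounded on $[y',\infty)$ for each $y'>0$, and there are no negative jumps. The process therefore hits each level $y'\in(0,m_0)$ with positive probability.

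If there were two ergodic invariant laws, there would be two starting points with different almost sure time averages. Both can reach a common lower level. This contradicts the strong Markov property.
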